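# Maximin Share Approximation Turns NP-hard at $1-\Theta(1/\log n)$ for Bounded Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Seetharaman showed that deciding the existence of a maximin share (MMS) allocation is $\Delta_2^P$-complete for additive valuations. They ruled out an FPTAS for the optimal MMS ratio unless $\mathsf P=\mathsf{NP}$, and asked how well this ratio can be approximated.

We prove that, for $n$ additive agents, it is NP-hard to distinguish instances with an exact MMS allocation from instances with no $(1-c/\log n)$-MMS allocation, for a constant $c>0$. The previous hardness gap was inverse-polynomial. The result holds even when every agent can attain her share with bundles of four goods.

We then prove a matching guarantee for bounded bundles. If every agent can attain her share with bundles of at most $b$ goods, then a $(1-O(b^2\log(2b)/\log n))$-MMS allocation exists and can be computed in polynomial time. For each fixed $b\ge4$, the thresholds for existence and for computation are therefore both $1-\Theta(1/\log n)$.

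Under the Exponential Time Hypothesis, every approximation scheme for the optimal ratio, capped at one, needs time doubly exponential in $1/\varepsilon$. For fixed $b\geq 4$ the optimal running time is $|I|^{2^{\Theta(1/\varepsilon)}}$. These results also hold for chores.

## 1 Introduction

A set $M$ of indivisible items is to be divided among a set $N$ of $n\ge2$ agents with additive valuations $v_i$. The *maximin share* [Bud11] of agent $i$ is
$$\mathrm{MMS}_i=\max_{(P_1,\dots,P_n)}\ \min_j v_i(P_j),$$
where the maximum is over partitions of $M$ into $n$ bundles. An allocation is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\,\mathrm{MMS}_i$ for all $i$. It is an *MMS allocation* if this holds with $\alpha=1$. We discuss goods, which have nonnegative values, until Section 9. Logarithms are to base two.

MMS allocations need not exist [KPW18, FST21]. It is then natural to seek the largest $\alpha$ that a given instance $I$ permits, called its *optimal MMS ratio* $\lambda_I$ [ARSW17]. The *capped ratio* $\bar\lambda_I=\min\{1,\lambda_I\}$ measures how close the instance comes to exact fairness.

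Gupta and Seetharaman [GS26] proved that deciding whether $\lambda_I\ge1$ is $\Delta_2^P$-complete. One of their reductions has an inverse-polynomial gap, which excludes an FPTAS unless $\mathsf P=\mathsf{NP}$. They asked whether there are provable limits on approximation, and in particular whether a PTAS exists.

Since then, Feige and Grinberg [FG26b] and Lin, Liu, Tao, Wu and Zhang [LLT+26] have shown that the attainable ratio tends to one as $n$ grows. The shortfalls they obtain for goods are $O(\log\log n/\sqrt{\log n})$ and $O((\log\log n/\log n)^{1/4})$, respectively. Conversely, Feige and Grinberg [FG26c] gave instances with shortfall $\Omega(1/\log n)$, improving on [EG26b]. These instances have only four goods in each MMS bundle.

This leaves two questions. At what accuracy does the problem become hard? At what accuracy is a fair allocation guaranteed? We show that, for bundles of bounded size, both answers are $\Theta(1/\log n)$.

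### 1.1 Our contributions

Call a goods instance *$b$-bounded* if every agent $i$ has $n$ disjoint bundles, each containing at most $b$ goods and worth at least $\mathrm{MMS}_i$. For example, this holds if every good that $i$ values positively is worth at least $\mathrm{MMS}_i/b$ to her. Values are otherwise arbitrary, and all $n$ valuations may differ.

| Task | Result | Restriction | Reference |
|---|---|---|---|
| Distinguish ratio $1$ from $1-c/\log n$ | NP-hard | Even if 4-bounded | Theorem 1.1 |
| Attain ratio $1-O(1/\log n)$ | Polynomial time | $b$-bounded, $b$ fixed | Theorem 1.2 |
| Approximate $\bar\lambda_I$ | Doubly exponential lower bound | ETH, even if 4-bounded | Theorem 1.4(a) |
| Approximate $\bar\lambda_I$ | Matching upper bound | $b$-bounded, $b$ fixed | Theorem 1.4(b) |

**Theorem 1.1.** It is NP-hard to distinguish additive goods instances with $\lambda_I\ge1$ from those with $\lambda_I\le1-1/(312\log n)$. This holds even for 4-bounded instances with $4n$ goods and integer values at most $312\log n$.

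**Theorem 1.2.** There is an absolute constant $C$ such that every $b$-bounded goods instance has a
$$\Big(1-\frac{C\,b^2\log(2b)}{\log n}\Big)\text{-MMS allocation.}$$
Given $b$, such an allocation can be computed in polynomial time.

By [FG26c], the dependence on $n$ in Theorem 1.2 is optimal for every fixed $b\ge4$. The same threshold governs exact fairness.

**Corollary 1.3.** For every fixed $b\ge4$ there is a constant $c_b>0$ such that the following holds for $b$-bounded goods instances with integer values. If all values are at most $c_b\log n$, an MMS allocation exists and can be computed in polynomial time. If values up to $312\log n$ are allowed, deciding existence is NP-complete.

An *approximation scheme* for $\bar\lambda_I$ returns either a $(1-\varepsilon)\bar\lambda_I$-MMS allocation or a number in $[(1-\varepsilon)\bar\lambda_I,\bar\lambda_I]$. We write $|I|$ for the input length.

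**Theorem 1.4.** The following hold for additive goods.

(a) Under the Exponential Time Hypothesis (ETH), no scheme of either kind for $\bar\lambda_I$ runs in time $|I|^{O(2^{1/(500\varepsilon)})}$, even on 4-bounded instances.

(b) For every fixed $b$, schemes of both kinds run in time $|I|^{2^{O(1/\varepsilon)}}$ on $b$-bounded instances.

(c) On unrestricted instances, $\bar\lambda_I$ has a PTAS of both kinds. The numerical estimate takes time $|I|^{2^{\mathrm{poly}(1/\varepsilon)}}$.

Part (c) is a direct consequence of [LLT+26]. Part (a) shows that its doubly exponential form cannot be avoided under ETH. The cap matters: the uncapped ratio has no PTAS unless $\mathsf P=\mathsf{NP}$ (Proposition 8.2).

**Theorem 1.5.** Theorems 1.1, 1.2 and 1.4 and Corollary 1.3 hold for chores, with the changes of sign and definition given in Section 9.

We do not prove the $O(1/\log n)$ guarantee for bundles of unbounded size. The lower bounds apply there as well.

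**Structure of the paper.** Sections 2–4 give an overview, related work and preliminaries. Section 5 describes the no-instance core, and Section 6 proves hardness. Section 7 presents the algorithm. Section 8 treats approximation schemes, and Section 9 treats chores.

## 2 Technical overview

**Hardness.** As in [GS26], we place a source problem inside a rigid no-instance. We use the core of [FG26c], which has $4n$ goods with weights $O(\log n)$ and only two kinds of balanced partition. One group of agents excludes the first kind. Under the second kind, $q$ further agents must each receive three prescribed goods. This encodes a 3-dimensional matching instance of size $\Omega(n)$, while all shares remain $O(\log n)$.

**The algorithm.** After rounding, each agent has only $k+1$ distinct values. We must satisfy everyone exactly with $n=2^{O(k)}$ agents, for fixed $b$. Grouping similar agents is too expensive, since there may be no two who agree on where their values change.

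Instead, we count the possible *bundles*. We move every item of every agent's partition to a common grid of $2^{O(k)}\,\mathrm{polylog}\,n$ positions. There are then few possible bundles, so almost every agent uses only bundles that many others accept.

We next mix the agents' partitions into a single list of $n$ bundles. Small exchanges with a reference partition keep the list exactly feasible where the grid is dense. Where the grid is sparse, the agents' indifference absorbs the rounding error. Crucially, this error does not depend on the size of the grid. Hall's theorem then assigns the bundles to the agents.

## 3 Other Related Work

For arbitrary $n$, a $7/9$-MMS allocation always exists [HZ25], and no guarantee above $20/21$ is possible [EG26b]. Approximation schemes for a fixed number of agents appear in [ARSW17, HNNR18].

The closest work to our algorithm is [FG26b], which already obtains exact MMS allocations for bounded integer values and bounded bundles when $n$ is sufficiently large. We use two of its ideas: exchanges of small blocks of bundles, and the counting argument behind Lemma 7.3. Treating an item as a request for any item at least as good comes from [EG26a, FG26a], and a reference agent is also used in [LLT+26]. Our additions are the grid, the popularity argument and the final matching, which together give the optimal exponential dependence on $k$. The core in Section 5 and its two base perturbations are due to [FG26c].

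## 4 Preliminaries

**Source problem.** In 3-Dimensional Matching (3DM), we are given $p$ triples in $X\times Y\times Z$ and an integer $q\le p$. The question is whether $q$ of the triples are pairwise disjoint. This problem is NP-hard, and under ETH it has no $2^{o(p)}$-time algorithm. The latter follows from sparsification [IPZ01] and the following linear-size form of the reduction from 3-SAT in [GJ79].

For a variable with $o$ occurrences, create fresh triples $(x_a,y_a,z_a)$ and $(x_{a+1},y_a,z'_a)$, with indices modulo $o$. For each clause, create fresh elements $x,y$ and one triple $(x,y,z)$ per literal. Here $z$ is $z_a$ or $z'_a$ according as the literal is positive or negative, where $a$ is its occurrence number. Set $q=|X|=|Y|$. A solution must take all triples of one kind for each variable, and it can cover a clause exactly when some literal is true.

**Two classical tools.**

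**Lemma 4.1** (Steinitz lemma [GSe80]). Vectors of norm at most $R$ in a $d$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $dR$. For rational vectors and the $\ell_1$ norm, the order can be found in polynomial time.

**Lemma 4.2** (Beck–Fiala rounding [BF81]). Let $A$ be a nonnegative integer matrix with column sums at most $t$, and let $x$ be a rational vector with entries in $[0,1]$. In polynomial time one can find a $0/1$ vector $z$ with $\|Az-Ax\|_\infty\le t$.

*Proof.* Call a row active if its entries in the currently fractional columns sum to more than $t$. There are fewer active rows than fractional columns. Change the fractional coordinates, preserving all active rows, until one more coordinate is integral. Repeat. After a row becomes inactive, its value changes by at most $t$. ∎

We also need a count of lattice points. An $\ell_1$-ball of radius $2bd$ in $\mathbb R^d$ lies within distance $3bd$ of some integer point. Hence the number of integer points in it is at most
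$$2^d\binom{3bd+d}{d}\le(22b)^d.\tag{4.1}$$

**Lemma 4.3.** Given $u:[bn]\to\{0,\dots,k\}$, a partition into $n$ sets of size $b$ that maximizes the minimum $u$-value can be found in time polynomial in $n$ and $(22b)^{k+1}$.

*Proof.* Represent a set by its vector of $d=k+1$ value counts, and let $z$ be the vector of $[bn]$. The vectors of any partition differ from $z/n$ by at most $2b$ in the $\ell_1$ norm. By Lemma 4.1, they can be ordered so that the $t$-th partial sum is within $2bd$ of $tz/n$.

For each target value in $\{0,\dots,bk\}$, search for a path from $0$ to $z$ through these $n+1$ balls. Each step must be a nonnegative vector of size $b$ that meets the target. Such paths correspond to the required partitions, and (4.1) bounds the size of each layer. ∎

## 5 The no-instance core

We recall the construction of [FG26c] and include a proof of the property we need.

Let $L\ge2$, $t=2^L$, $n=4t-2$ and $W=24L+17$. For each *level* $j\in\{0,\dots,L\}$ there are *main goods* of two colors:

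- $3\cdot2^j$ *plain* goods, each of weight $8j+3$;
- $3\cdot2^j$ *mixed* goods, of which $2\cdot2^j$ are small, of weight $8j+2$, and $2^j$ are large, of weight $8j+5$.

There are also *fillers*, arranged in *stages*. A filler with demand $e$ has weight $W-9-8e>0$.

| Stage | Number of fillers | Demand |
|---|---|---|
| $0$ | $1$ | $0$ |
| $j\in\{1,\dots,L\}$ | $3\cdot2^{j-1}$ | $3j-1$ |
| $L+1$ | $t$ | $3L$ |

In total there are $3n$ main goods and $n$ fillers. Write $\omega$ for weight. A partition into $n$ bundles is *balanced* if every bundle has weight $W$.

**Proposition 5.1** ([FG26c]). In a balanced partition, every bundle consists of one filler and three main goods of one color. Their levels are $(0,0,0)$ at stage $0$, $(j-1,j,j)$ at stage $j\in\{1,\dots,L\}$, and $(L,L,L)$ at stage $L+1$. The color is constant within each stage and alternates between stages. Both alternations occur. In particular, the total weight is $nW$.

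*Proof.* Filler weights are $0$ modulo $8$, while $W\equiv1$. No sum of at most two numbers from $\{2,3,5\}$ is $1$ modulo $8$. Thus every bundle has at least three main goods, and hence exactly three. Their residues must be $3,3,3$ or $2,2,5$. They weigh less than $W$, so every bundle contains a filler, and hence exactly one. Their levels sum to the filler's demand.

Stage $0$ therefore takes all level-$0$ goods of one color. Suppose that the stages before $j\le L$ have taken exactly the goods below level $j-1$ and one color of level $j-1$. Each stage-$j$ bundle needs a good of level less than $j$, and exactly $3\cdot2^{j-1}$ such goods remain. So each bundle takes one of them, together with two level-$j$ goods of the same color. This exhausts that color at level $j$. By induction, the last stage takes what remains of level $L$.

For existence, plain stages can be filled arbitrarily, and mixed stages $0$ and $L+1$ use two small goods and one large good per bundle. At any other mixed stage $j$, complete each small good of level $j-1$ with one small and one large good. Complete each large good of level $j-1$ with two small goods. The counts agree with the supplies. ∎

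A balanced partition has *mode* $0$ if stage $L$ is plain, and mode $1$ otherwise. Each mode sends a main good of level $j$ to stage $j$ or stage $j+1$, and the two modes disagree on every main good.

For $a\in\{0,1\}$, let $d_a(g)=1$ if mode $a$ sends the main good $g$ to the later stage, and let $d_a(g)=0$ otherwise. On fillers, let $d_a$ be $3$ at stage $0$, $2$ at stages $1,\dots,L$, and $0$ at stage $L+1$. Define
$$V_a=13\omega-3d_a,\qquad \mu=13W-9=312L+212.$$

**Observation 5.2.** Every bundle of a mode-$a$ partition has $V_a$-value $\mu$. In the other mode, its $V_a$-value is $\mu-9$ at stage $0$, $\mu-3$ at stages $1,\dots,L$, and $\mu+9$ at stage $L+1$.

Indeed, in these three cases the main goods contribute $0,1,3$ to $d_a$ in mode $a$, and $3,2,0$ in the other mode.

## 6 NP-hardness

### 6.1 Construction

Take a 3DM instance with $p$ triples, and delete elements that occur in no triple. Let $t=2^L$ be the least power of two that is at least $\max\{p,4\}$.

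**Goods.** We use exactly the goods of the core. Identify $X$ with distinct plain goods of level $L-1$, and $Y\cup Z$ with distinct plain goods of level $L$. There are enough goods for this. In mode $0$, all the identified goods go to stage $L$.

**Valuations.** There are two kinds of agents.

1. There are $t+q$ *triple agents*. Label each with a source triple, using every triple at least once. Her valuation is $V_1$, increased by one on each of the three goods of her triple.
2. There are $3t-2-q$ *guards*, each with valuation $V_0$. Since $q\le t$ and $t\ge4$, there are more than $t$ guards.

All values are positive integers at most $\mu$, and $\mu\le312(L+1)\le312\log n$.

### 6.2 Analysis

**Lemma 6.1.** Every agent has maximin share $\mu$, and the instance is 4-bounded.

*Proof.* Mode $0$ gives a guard $n$ bundles of four goods, each worth $\mu$. Mode 1 gives a triple agent such bundles worth at least $\mu$. Every agent's total value is at most $n\mu+3<n(\mu+1)$, and shares are integers. ∎

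**Lemma 6.2.** An MMS allocation exists if and only if there are $q$ disjoint triples.

*Proof.* Suppose there are $q$ disjoint triples. Plain goods of the same level are interchangeable in the core. Hence some mode-$0$ partition places the $q$ triples in $q$ bundles of stage $L$. Give each such bundle to an agent labelled with its triple, who values it at $\mu-3+3=\mu$. Give the $t$ last-stage bundles to the other triple agents, and the remaining bundles to the guards. By Observation 5.2, everyone receives at least $\mu$.

Conversely, consider an MMS allocation. A bundle of weight less than $W$ is worth at most $13(W-1)+3=\mu-1$ to any agent. The total weight is $nW$, so the allocation is balanced.

In mode $1$, only $t$ bundles satisfy a guard, and there are more than $t$ guards. The mode is therefore $0$. At least $q$ triple agents receive bundles outside the last stage. Such a bundle has $V_1$-value at most $\mu-3$, so it must contain all three goods of its owner's triple. These triples are pairwise disjoint. ∎

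*Proof of Theorem 1.1.* The reduction takes polynomial time. In a no-instance, every allocation gives some agent at most $\mu-1$. Hence $\lambda_I\le1-1/\mu\le1-1/(312\log n)$. ∎

## 7 The algorithm for bounded bundles

The main step is an exact statement about ordered integer valuations.

**Proposition 7.1.** There is an absolute constant $C_0$ with the following property. Let $b,k\ge1$ be integers, $n\ge(2b)^{C_0bk}$ and $m=bn$. Suppose that, for every agent $i$, we are given:

- a nonincreasing function $u_i:[m]\to\{0,\dots,k\}$ and an integer $\tau_i$;
- a partition $\mathcal P_i$ of $[m]$ into $n$ bundles of size $b$, each of $u_i$-value at least $\tau_i$.

Then one can compute in polynomial time an allocation of $[m]$ with $|A_i|=b$ and $u_i(A_i)\ge\tau_i$ for every $i$.

### 7.1 Parameters and requests

Set
$$w=(22b)^{k+1},\quad \ell=\lceil\log m\rceil+1,\quad D=8bw\ell^2,\quad E=4bw^2D,$$
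$$K=(100kE)^b,\qquad \rho=\frac1{2bk},\qquad h=\Big\lfloor\frac n{2k}\Big\rfloor .$$
We choose $C_0$ so that
$$n\ge 8K^2E/\rho^2.\tag{7.1}$$
To see that this is possible, write $\log n=bx$. Then $x\ge C_0k\log(2b)$ and $\ell\le3bx$. The logarithm of the right side of (7.1) is $O\big(b\,(k\log(2b)+\log x)\big)$, which is at most $bx$ for large $C_0$. Inequality (7.1) also gives $h\ge n/(4k)\ge8E$.

A *request* is a multiset of $b$ positions in $[m]$. Agent $i$ *accepts* it if its $u_i$-value, counted with multiplicity, is at least $\tau_i$. A list of $n$ requests is *feasible* if, for every $r$, at most $r$ of its $m$ entries are at most $r$.

In a feasible list, the $g$-th smallest entry is at least $g$. Serving that entry with item $g$ turns the list into a partition and decreases no agent's value for any request. It therefore suffices to find a feasible list and to match its members to agents who accept them.

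### 7.2 The grid

The *classes* of agent $i$ are the maximal intervals on which $u_i$ is constant. Her *breakpoints* are $0$ and the right ends of her classes, so she has at most $k+2$. Let $e_i(g)$ be the right end of her class containing $g$, and define
$$\delta_i(g)=\min\{e_i(g),\,g+h\},\qquad \sigma_i(r)=|\{g\le r:\delta_i(g)>r\}|.$$
Thus $g\le\delta_i(g)$, and moving $g$ to $\delta_i(g)$ costs agent $i$ nothing. If $a$ is her last breakpoint that is at most $r$, then $\sigma_i(r)=\min\{h,r-a\}$.

Let $s(r)$ be the $\lceil n/2\rceil$-th largest of the numbers $\sigma_i(r)$. At least $n/2$ agents have $\sigma_i(r)\ge s(r)$, and at least $n/2$ have $\sigma_i(r)\le s(r)$.

We build a grid $\Gamma\subseteq[m]$ from right to left, starting at $m$. Given the current grid point $\gamma'>1$, put $r=\gamma'-1$. The next grid point is
$$\gamma=\begin{cases}r,&\text{if } s(r)<8E,\\ r-\lfloor s(r)/8\rfloor,&\text{otherwise.}\end{cases}$$
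Since $s(r)\le r$, the process ends at $1$.

**Lemma 7.2.** We have $|\Gamma|\le100kE$. Moreover, if $\gamma<\gamma'$ are consecutive grid points and $r=\gamma'-1>\gamma$, then
$$r-s(r)/4\le\gamma-E.\tag{7.2}$$

*Proof.* If $r>\gamma$, then $s(r)/8\ge E$ and $s(r)/8\ge r-\gamma$. Adding these inequalities gives (7.2).

We now count the positions $r$ met during the construction. If $s(r)<z\le h$, then at least half the agents have a breakpoint in $(r-z,r]$. Taking $z=8E$ and double counting, at most $16E(k+2)$ positions have $s(r)<8E$.

For the other positions, the step $\gamma'-\gamma$ exceeds $s(r)/8$. Group them by the number $z=8E\cdot2^a$, with $a\ge0$ an integer, such that $z\le s(r)<2z$. Positions in one group are more than $z/8$ apart.

If $2z\le h$, each breakpoint lies in $(r-2z,r]$ for at most $16$ positions $r$ of the group. The group therefore has at most $32(k+2)$ members, and there are at most $\ell$ such groups. All remaining steps exceed $h/16$, so there are at most $16m/h\le64bk$ of them. Altogether,
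$$|\Gamma|\le1+16E(k+2)+32(k+2)\ell+64bk\le100kE.\qquad∎$$

### 7.3 Popular requests

Write $\lfloor x\rfloor_\Gamma$ for the largest grid point that is at most $x$. For $B\in\mathcal P_i$, define the multisets
$$X_i(B)=\{\lfloor\delta_i(g)\rfloor_\Gamma:g\in B\},\qquad Y_i(B)=\{\lfloor e_i(g)\rfloor_\Gamma:g\in B\}.$$
Agent $i$ accepts both requests.

There are at most $K$ requests with all entries in $\Gamma$. Call one *popular* if at least $\rho n/(4K)$ agents accept it. Call agent $i$ *typical* if all her requests $X_i(B)$ and $Y_i(B)$ are popular. Every atypical agent accepts an unpopular request. Hence the set $N'$ of typical agents has size
$$n'\ge(1-\rho/4)n\ge7n/8.\tag{7.3}$$

**Lemma 7.3.** For any agents $i$ and $j$, agent $i$ accepts $X_j(B)$ for at least $\rho n$ bundles $B\in\mathcal P_j$.

*Proof.* We may assume $\tau_i\ge1$. Each position moves right by at most $h$, so
$$\sum_{B\in\mathcal P_j}u_i(X_j(B))\ge u_i([m])-hk\ge n\tau_i-n/2.$$
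If $i$ accepts $a$ of these requests, integrality bounds the sum by $n(\tau_i-1)+abk$. Hence $a\ge n/(2bk)=\rho n$. ∎

### 7.4 Mixing the partitions

Fix a typical agent $o$ as the *reference agent*. The *shape* of a bundle records how many positions it contains in each class of $o$. By (4.1), there are at most $w$ shapes. Let $x_z$ be the number of bundles of shape $z$ in $\mathcal P_o$.

**Lemma 7.4.** For every agent $j$, one can partition $\mathcal P_j$ into *blocks* and $\mathcal P_o$ into corresponding *partner blocks* with the following property. A block and its partner have the same number of bundles, at most $w$, and the same sum of shapes.

*Proof.* Pair the bundles of the two partitions arbitrarily, and take the differences of their shapes. These vectors have $\ell_1$-norm at most $2b$ and sum to zero. Order them by Lemma 4.1. By (4.1), their partial sums take at most $w$ values.

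While more than $w$ vectors remain, two of the first $w+1$ partial sums coincide, counting the empty sum. Remove the segment between them and make it a block and its partner. This creates no new partial sums. The final remainder also sums to zero and gives the last block. ∎

Apply the lemma to every $j\in N'$, and give every resulting block weight $1/n'$. We round these weights while controlling four kinds of counts. The table gives each count and its weighted total over all blocks.

| | Count contributed by a block of agent $j$ | Weighted total |
|---|---|---|
| (i) | Bundles of shape $z$ in its partner | $x_z$ |
| (ii) | Its bundles $B$ with $X_j(B)=X$, for a given request $X$ | Denoted $f(X)$ |
| (iii) | Positions of its bundles in a given interval | The interval's length |
| (iv) | Entries of its requests $X_j(B)$ in a given interval | Computed in Lemma 7.5 |

Form a matrix with one column per block and one row per count, using only dyadic intervals in (iii) and (iv). Each position lies in $\ell$ dyadic intervals. Thus every column sums to at most $2w+2bw\ell\le4bw\ell$.

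Apply Lemma 4.2 to select a set of blocks. Every interval is a disjoint union of at most $2\ell$ dyadic intervals. Hence **each count (i)–(iv), including those for arbitrary intervals, is within $D$ of its weighted total**. Selected blocks may overlap, and all counts are with multiplicity.

Next, discard some selected blocks.

1. For each shape $z$, discard $D$ blocks whose partners contain a bundle of shape $z$, or all such blocks if there are fewer.
2. For each class $J$ of $o$, list the selected occurrences of positions in $J$ in increasing order. Discard the blocks containing the first $D$ occurrences, or all of them if there are fewer.

Call the remaining blocks and their bundles *kept*. They have two properties.

**(P1)** Their partners contain at most $x_z$ bundles of each shape $z$.

**(P2)** Every initial segment $J'$ of a class of $o$ contains at most $|J'|$ occurrences of positions from kept bundles.

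By (iii) for $[m]$, at least $n-D$ bundles were selected. We discarded at most $(w+k+1)D\le2wD$ blocks. So at least $n-3w^2D$ bundles are kept.

By (P1), we can choose $\mathcal Q\subseteq\mathcal P_o$ such that $\mathcal Q$ and the partners of the kept blocks together have exactly $x_z$ bundles of each shape $z$. Then $|\mathcal Q|\le3w^2D$, and therefore
$$D+b|\mathcal Q|\le E.\tag{7.4}$$

Let $\mathcal L$ be the list containing $X_j(B)$ for every kept bundle $B$ of an agent $j$, and $Y_o(B)$ for every $B\in\mathcal Q$. It has exactly $n$ members, all of them popular.

### 7.5 Analysis

**Lemma 7.5.** The list $\mathcal L$ is feasible.

*Proof.* All entries are grid points. It suffices to show that at most $\gamma$ entries are at most $\gamma$, for each grid point $\gamma<m$. Let $\gamma'$ be the following grid point.

*Case 1: $\gamma'=\gamma+1$.* Here $\lfloor x\rfloor_\Gamma\le\gamma$ holds exactly when $x\le\gamma$. So an entry at most $\gamma$ comes either from a position $g\le\gamma$ of a kept bundle, or from a position of a bundle in $\mathcal Q$ whose $o$-class ends by $\gamma$.

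Each kept block has the same sum of shapes as its partner. Hence the kept bundles and $\mathcal Q$ together have exactly $|J|$ occurrences in every class $J$ of $o$. A class ending by $\gamma$ thus contributes at most its size. A class containing both $\gamma$ and $\gamma+1$ contributes only through kept bundles. By (P2), it contributes at most the length of its part in $[\gamma]$. The total is at most $\gamma$.

*Case 2: $r=\gamma'-1>\gamma$.* The entry of agent $j$ arising from position $g$ is at most $\gamma$ exactly when $\delta_j(g)\le r$. There are $r-\sigma_j(r)$ such positions. By (7.3), at least $n/4$ typical agents have $\sigma_j(r)\ge s(r)$. The weighted total in (iv) for the interval $[\gamma]$ is therefore
$$r-\frac1{n'}\sum_{j\in N'}\sigma_j(r)\le r-\frac{s(r)}4\le\gamma-E,$$
by (7.2). Rounding adds at most $D$, discarding adds nothing, and $\mathcal Q$ adds at most $b|\mathcal Q|$. The claim follows from (7.4). ∎

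**Lemma 7.6.** The members of $\mathcal L$ can be matched bijectively to agents who accept them.

*Proof.* We check Hall's condition. Let $S$ be a nonempty set of requests occurring in $\mathcal L$, and let $A$ be the set of agents who accept at least one of them. We show that at most $|A|$ members of $\mathcal L$ belong to $S$. This is clear if $A=N$, so fix an agent $i\notin A$.

An agent $j\notin A$ has none of her requests $X_j(B)$ in $S$, because she accepts them all. An agent $j\in A$ has at most $(1-\rho)n$ of them in $S$, because by Lemma 7.3 agent $i$ accepts at least $\rho n$ of them. Using (7.3),
$$\sum_{X\in S}f(X)\le\frac{(1-\rho)n}{n'}\,|A|\le\Big(1-\frac\rho2\Big)|A|.$$
By (ii) and (7.4), the number of members of $\mathcal L$ in $S$ is at most
$$\Big(1-\frac\rho2\Big)|A|+KD+|\mathcal Q|\le\Big(1-\frac\rho2\Big)|A|+KE.$$
Popularity gives $|A|\ge\rho n/(4K)$. By (7.1), $\rho|A|/2\ge KE$, which proves Hall's condition. ∎

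*Proof of Proposition 7.1.* Lemmas 7.5 and 7.6 give a feasible list and a matching, and hence the allocation. There are at most $n^2$ blocks, and $w,K\le n$. So every step takes polynomial time. ∎

### 7.6 From integer values to arbitrary values

*Proof of Theorem 1.2.* Put $k=\lfloor\log n/(C_0b\log(2b))\rfloor$ and $C=4C_0$. If $k=0$, the claimed ratio is negative and there is nothing to prove.

We first apply the ordering reduction of [BL16]. Add zero-valued goods until there are at least $bn$. For $g\in[bn]$, let $v_i^{(g)}$ be the $g$-th largest value of agent $i$. Since the instance is $b$-bounded, she can partition $[bn]$ into $n$ sets of size $b$, each worth at least $\mathrm{MMS}_i$ under these values.

Any allocation of positions can be turned into an allocation of goods without loss. For $g=1,\dots,bn$, let the holder of position $g$ take her best remaining good, which is worth at least $v_i^{(g)}$ to her. Distribute any further goods arbitrarily.

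Let $a=v_i^{(n)}$. Then $a\le\mathrm{MMS}_i\le ba$, where the upper bound holds because one of her $n$ sets avoids the first $n-1$ positions. If $a=0$, take $u_i\equiv0$ and $\tau_i=0$. Otherwise, for each $U\in\{a,2a,\dots,ba\}$ define
$$u_i(g)=\big\lfloor k\min\{v_i^{(g)},U\}/U\big\rfloor.$$
Use Lemma 4.3 to compute an optimal partition and its minimum value $\tau_i$. Retain the $U$ that maximizes $U\tau_i/k$.

One candidate satisfies $\mathrm{MMS}_i\le U\le2\,\mathrm{MMS}_i$. For this candidate, capping at $U$ leaves each of her $n$ sets worth at least $\mathrm{MMS}_i$, and rounding loses at most $bU/k$ per set. So the retained choice satisfies
$$U\tau_i/k\ge(1-2b/k)\,\mathrm{MMS}_i.$$

Proposition 7.1 gives each agent $u_i$-value at least $\tau_i$, and hence true value at least $U\tau_i/k$. Finally, $2b/k\le Cb^2\log(2b)/\log n$. The running time is polynomial because $(22b)^{k+1}\le n$. ∎

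*Proof of Corollary 1.3.* Use the ordering reduction without rounding. For fixed $b$ and integer values $O(\log n)$, Lemma 4.3 computes every share, with a witnessing partition, in polynomial time. The first assertion follows from Proposition 7.1 with $c_b=1/(C_0b\log(2b))$. For the second, an allocation is now a certificate that can be checked in polynomial time, and hardness is Theorem 1.1. ∎

## 8 Approximation schemes

We need an explicit running time for the standard scheme for few agents (cf. [ARSW17, HNNR18]).

**Lemma 8.1.** Both kinds of approximation scheme for $\bar\lambda_I$ can be implemented in time $(|I|/\varepsilon)^{O(n)}$.

*Proof.* Given thresholds $t_i$, ignore agents with $t_i=0$ and round each other agent's values down to multiples of $\varepsilon t_i/|M|$. Process the goods one at a time, recording all attainable vectors of bundle values, with coordinate $i$ truncated at $t_i$. There are $(|M|/\varepsilon)^{O(n)}$ states. This test either finds an allocation with $v_i(A_i)\ge(1-\varepsilon)t_i$ for all $i$, or certifies that the thresholds cannot be met.

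A share is zero exactly when the agent values fewer than $n$ goods positively. For every other agent $i$, run the test on $n$ copies of $i$ over a geometric sequence of thresholds. This yields $\tilde\mu_i\in[(1-O(\varepsilon))\mathrm{MMS}_i,\mathrm{MMS}_i]$.

Now test the thresholds $a\tilde\mu_i$ for all multiples $a\in[0,1]$ of $\varepsilon$. The test succeeds whenever $a\le\bar\lambda_I$, and each success certifies the ratio $(1-O(\varepsilon))a$. Since $\bar\lambda_I\ge2/3$ [KPW18], the largest successful $a$ gives the result after rescaling $\varepsilon$. ∎

*Proof of Theorem 1.4.* (a) Run the supposed scheme on the instance of Section 6 with $\varepsilon=1/(400(L+2))$. Since $\varepsilon<1/\mu$, either kind of output distinguishes $\bar\lambda_I=1$ from $\bar\lambda_I\le1-1/\mu$. We have $|I|=p^{O(1)}$ and $2^{1/(500\varepsilon)}=O(p^{4/5})$. So 3DM would be solved in time $2^{O(p^{4/5}\log p)}$, contradicting ETH.

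(b) If $\log n\ge Cb^2\log(2b)/\varepsilon$, return the allocation of Theorem 1.2, or the number $1-\varepsilon$. Otherwise $n=2^{O(1/\varepsilon)}$, and we apply Lemma 8.1.

(c) We use two results of [LLT+26, Theorem 3.1 and Section 3.5]. First, for fixed $\varepsilon$ and all sufficiently large $n$, a $(1-\varepsilon)$-MMS allocation can be computed in polynomial time. Together with Lemma 8.1, this gives a PTAS. Second, every instance has $\lambda_I\ge1-O((\log\log n/\log n)^{1/4})$. Hence $1-\varepsilon$ is a valid estimate unless $n\le2^{\mathrm{poly}(1/\varepsilon)}$, in which case we apply Lemma 8.1. ∎

We close with a simple observation about the uncapped ratio.

**Proposition 8.2.** Unless $\mathsf P=\mathsf{NP}$, the ratio $\lambda_I$ of an additive goods instance cannot be approximated in polynomial time within any constant factor greater than $1/2$.

*Proof.* Bezáková and Dani [BD05] proved this inapproximability for maximizing $\min_i v_i(A_i)$. Take such an instance with integer values, $m_0\ge1$ goods and optimum $\mathrm{OPT}$. Multiply all values by an integer $S$. Add $2m_0+1$ agents who value none of the original goods. Give each of them one private good, worth more to her than the sum of all the scaled values. If there are now $n$ agents, add $n$ unit goods, each worth one to everyone.

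Every agent values fewer than $n/2$ non-unit goods. So in every partition, some bundle contains none of these goods and at most one unit good. All shares therefore equal one, and
$$S\cdot\mathrm{OPT}\le\lambda_I\le S\cdot\mathrm{OPT}+n.$$
Taking $S$ to be a sufficiently large multiple of $n$ transfers the hardness. ∎

## 9 Results in the Chores Setting

Chores have nonpositive values, and all of them must be allocated. Write $c_i=-v_i$ for costs and $\kappa_i=-\mathrm{MMS}_i$. An allocation is $\alpha$-MMS if $c_i(A_i)\le\alpha\kappa_i$ for all $i$. Now $\lambda_I$ is the least attainable $\alpha\geq 0$, and $\bar\lambda_I=\max\{1,\lambda_I\}$.

A chores instance is *$b$-bounded* if every agent has an MMS partition with at most $b$ chores per bundle. In the statements covered by Theorem 1.5, each ratio $1-x$ becomes $1+x$, inequalities on ratios are reversed, and bounds on values become bounds on costs.

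The general transformation from goods to chores in [GS26] pads the bundles, so it preserves neither their size nor a logarithmic gap. We argue directly.

*Proof of Theorem 1.5.*

**Hardness.** Following the reflection used in [EG26b, FG26c], keep the items and agents of Section 6 and set $c_i=26\omega-v_i$. Put
$$\kappa=13W+9=312L+230.$$
All costs are positive integers at most $\kappa$. In her own mode, each agent has a partition into bundles of four chores, each of cost at most $\kappa$. Her total cost is at least $n\kappa-3$, so $\kappa_i=\kappa$.

A bundle of weight greater than $W$ costs at least $13(W+1)-3>\kappa$. Hence every MMS allocation is balanced. On a bundle of weight $W$, we have $c_i\le\kappa$ exactly when $v_i\ge\mu$. So Lemma 6.2 applies, and no-instances have $\lambda_I\ge1+1/\kappa$. Since $\kappa\le312\log n$ and $\kappa<400(L+2)$, Theorems 1.1 and 1.4(a) follow with the same constants.

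**Algorithm.** Add zero-cost chores until there are exactly $bn$, and use the same ordering reduction and the same $k$. If $k=0$, any allocation of $b$ chores per agent is $b$-MMS, which suffices.

Otherwise, let $U\le\kappa_i$ be the largest cost of a chore for agent $i$. If $U=0$, take $u_i\equiv0$. If $U>0$, define
$$u_i(g)=k+\lfloor kv_i^{(g)}/U\rfloor\in\{0,\dots,k\}.$$
Every set $A$ of exactly $b$ positions satisfies
$$\sum_{g\in A}v_i^{(g)}-\frac{bU}k\ \le\ \frac Uk\big(u_i(A)-bk\big)\ \le\ \sum_{g\in A}v_i^{(g)}.$$
Proposition 7.1 gives every agent exactly $b$ positions. Together with Lemma 4.3, it therefore yields a $(1+b/k)$-MMS allocation. For Corollary 1.3, where costs are integers bounded by some $k$, use $u_i(g)=k+v_i^{(g)}$ without rounding.

**Schemes.** If some agent has $\kappa_i=0$, give her every chore. Otherwise, the proof of Lemma 8.1 applies with costs rounded up, states above $(1+\varepsilon)t_i$ discarded, and multipliers $a\in[1,2]$. This range suffices because a 2-MMS allocation always exists [ARSW17]. Part (b) follows as before. For part (c), use the chores algorithm of [LLT+26, Theorem C.1] and their bound $\lambda_I\le1+O((\log\log n/\log n)^{1/12})$. ∎

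## 10 Future Directions

The main remaining question is whether the $O(1/\log n)$ shortfall holds with no bound on bundle size. Our proof depends on $b$ most heavily in the rounding of values and in the count $|\Gamma|^b$ of possible requests. A polynomial-time guarantee of this order would make Theorem 1.1 and the running-time lower bound tight for all additive instances. It is also open whether the logarithmic hardness gap persists with three items per bundle.
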